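\documentclass{article}
\usepackage{hyperref}
\usepackage{amsthm,mathrsfs,amsmath,amsfonts,amssymb}
\usepackage[round]{natbib}

\title{Minimax Rate and Sharp Oracle Threshold of Generalized FGSM in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\bor}{\hat\beta^{\mathrm{or}}}

\begin{document}

\maketitle

\begin{abstract}
Generalized FGSM is a form of adversarial training in which a penalty function sets the size of the attack. For Generalized Linear Models of fixed dimension, it is known to have a $\sqrt n$-consistent local solution that is weakly oracle. We study its global solutions when there are $p$ sub-Gaussian covariates, possibly $p\gg n$, of which $s$ are active. We prove a finite-sample error bound for general concave penalties. For SCAD-type penalties the squared error has the minimax order $s\log(ep/s)/n$. For such penalties we also prove exact support recovery and the full oracle property, and we identify the leading term of the difference from the oracle estimator. In linear regression with Gaussian covariates, the oracle property holds throughout the range $s\log p=o(n)$. Logistic regression with a nonzero coefficient vector is never sign neutral, and its range is $s\log p=o(\sqrt n)$. This threshold is sharp: beyond it, in an explicit Gaussian design, no monotone penalty makes Generalized FGSM oracle, although penalized likelihood remains oracle.
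\end{abstract}

\section{Introduction}\label{sec:intro}

The Fast Gradient Sign Method (FGSM) of \citet{goodfellow} trains a model on inputs that are moved by $\lambda$ in every coordinate, in the direction that increases the loss. For logistic regression with observations $(x_i,y_i)\in\R^p\times\{0,1\}$, this amounts to maximizing
\[
Q_n(\beta)=-\sum_{i=1}^n\log\bigl[1+\exp\{-(2y_i-1)x_i^T\beta+\lambda\|\beta\|_1\}\bigr].
\]
\citet{zuo} replaced $\lambda\|\beta\|_1$ by a general penalty $P(\beta)=\sum_jp_\lambda(\beta_j)$ and the logistic model by a Generalized Linear Model (GLM), and called the result \textit{Generalized FGSM}.

The main theorem of that paper concerns fixed $p$. It assumes that the slopes of the penalty and its value $\tau=P(\beta_0)$ at the true parameter are $O(n^{-1/2})$, together with two anti-concentration conditions on the noise. It concludes that some local maximizer is $\sqrt n$-consistent. The limit can contain a bias vector $V$, and the sampling is called \textit{sign neutral} if $V=0$. The assumptions exclude the regime $\sqrt n\lambda\to\infty$ in which SCAD selects variables consistently \citep{fanli}, so only a weak oracle property is obtained.

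Later work has concentrated on attacks in norm balls. For GLMs of fixed dimension, \citet{xiehuoA} derived the limit distribution of $\mathscr L_\infty$ adversarial training and showed that it does not select variables consistently. They obtained the oracle property for a two-step version that is reweighted by a pilot estimator. For high-dimensional linear regression, \citet{ribeiro} proved a slow rate for the prediction error, and \citet{xiehuoB} proved the rate $(1+\|\beta_0\|_2^2)s\log p/n$, where $s=\|\beta_0\|_0$. The latter paper lists GLMs, estimation error and variable selection as future work. More recently, \citet{stefansson} gave error bounds for distributionally robust linear regression, and \citet{xie} proved selection consistency for adversarially perturbed precision matrices under an incoherence condition. We know of no earlier oracle property for adversarially trained regression in high dimensions.

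This paper makes three improvements. First, the convergence rate is established for every global maximizer and for $p\gg n$. With SCAD it is the minimax rate, with no extra logarithm and no factor $\|\beta_0\|_2^2$. Second, the weak oracle property is replaced by the full one, with no pilot estimator and no incoherence condition. This is new even for fixed $p$, where it holds for $n^{-1/2}\ll\lambda\ll n^{-1/4}$. Third, we find where the oracle property ends. Variable selection forces $\tau$ to be at least of order $s\log p/n$, and without sign neutrality the attack creates a bias of order $\tau$. For logistic regression this gives the threshold $s\log p=o(\sqrt n)$, which no monotone penalty can improve.

Section \ref{sec:theory} defines the estimator and proves the convergence rate (Theorem \ref{th:rate}), the weak limit (Theorem \ref{th:limit}) and the oracle property (Theorem \ref{th:oracle}). It then compares them with penalized likelihood. Section \ref{sec:examples} treats linear regression (Theorem \ref{th:linear}) and proves the sharp threshold for logistic regression (Theorem \ref{th:logit}). Section \ref{sec:disc} discusses what remains open.

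\section{Generalized FGSM Estimation}\label{sec:theory}

\subsection{Model Set-up}

The pairs $(x_i,y_i)$, $i\le n$, are i.i.d. Given $x_i$, the response has density $\exp\{[y\theta_i-b(\theta_i)]/\phi\}$ with respect to a base measure, where $\theta_i=x_i^T\beta_0$. Let $S=\supp\beta_0$ and $s=|S|\ge1$. The dimension, the parameter, the law of $x_1$ and the penalty may all depend on $n$.

We write $\|\cdot\|$ for the Euclidean and operator norms, $X$ for the design matrix, and $\|\xi\|_n^2=n^{-1}\sum_i\xi_i^2$. We identify $\R^S$ with the vectors in $\R^p$ supported on $S$. Put $\ell_i(\theta)=b(\theta)-y_i\theta$, $\epsilon_i=y_i-b'(\theta_i)$, and
\[
\begin{gathered}
M=E[b''(\theta_1)x_1x_1^T],\qquad V=E[b''(\theta_1)\sign(\epsilon_1)x_1],\qquad m=E|\epsilon_1|,\\
\hat M=\frac1n\sum_ib''(\theta_i)x_ix_i^T,\qquad Z=\frac1n\sum_i\epsilon_ix_i,\qquad \tau=P(\beta_0).
\end{gathered}
\]
With residuals $e_i=y_i-b'(x_i^T\beta)$, Generalized FGSM maximizes $Q_n=-nF$, where
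\begin{equation}\label{eq:F}
F(\beta)=\frac1n\sum_{i=1}^n\ell_i\bigl(x_i^T\beta-\sign(e_i)P(\beta)\bigr).
\end{equation}
We set $\sign(0)=1$, so that an exactly fitted observation is still attacked.

Fix a constant $K\ge2$. The basic conditions are the following.
\begin{enumerate}
\item[(C1)] $0\le b''\le K$ on $\R$, $b''$ is $K$-Lipschitz, and $K^{-1}\le\phi\le K$.
\item[(C2)] $E\exp\{(x_1^Tu)^2/K^2\}\le2$ for all unit vectors $u$, and $M\succeq K^{-1}I$.
\item[(C3)] $p_\lambda$ is even, and it is nondecreasing and concave on $[0,\infty)$. Also $p_\lambda(0)=0$ and $K^{-1}\lambda^2\le p_\lambda(\lambda)\le K\lambda^2$.
\end{enumerate}
The last part of (C3) only fixes the meaning of $\lambda$. The condition covers the LASSO penalty, the $\mathscr L_\gamma$ penalties $\lambda^{2-\gamma}|t|^\gamma$ with $0<\gamma<1$, the $\mathscr L_0$ penalty $\lambda^21\{t\ne0\}$, SCAD \citep{fanli} and MCP \citep{zhang}.

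Positive constants $c,C$ depend only on $K$ and may change from line to line. By (C1), $\log E(e^{h\epsilon_1}\mid x_1)\le K^2h^2/2$, so $\epsilon_1$ is sub-Gaussian. Cauchy--Schwarz applied to $u^TMu\ge K^{-1}$ gives $E\epsilon_1^2=\phi Eb''(\theta_1)\ge c$. Since $E\epsilon_1^2\le m^{2/3}(E\epsilon_1^4)^{1/3}$, we have $c\le m\le C$.

The function $F$ can jump when a residual changes sign. We therefore compare it with the worst-case loss
\[
H_t(\beta)=\frac1n\sum_i\max_{|h|\le t}\ell_i(x_i^T\beta+h),\qquad H(\beta)=H_{P(\beta)}(\beta).
\]
Each maximum is attained at an endpoint. The function $H_t(\beta)$ is jointly convex and is nondecreasing in $t$. Let $L=H_0$ and $A(\beta)=n^{-1}\sum_i|e_i|$. For $\sigma=\pm1$,
\[
\ell_i(\theta+\sigma t)=\ell_i(\theta)+\sigma t\ell_i'(\theta)+R_\sigma,\qquad R_\sigma=\int_0^t(t-h)b''(\theta+\sigma h)\,dh.
\]
Here $0\le R_\sigma\le Kt^2/2$ and $|R_1-R_{-1}|\le Kt^3/3$. Hence
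\begin{gather}
L+PA\le F\le H,\qquad 0\le H_t-L-tA\le Kt^2/2,\label{eq:sandwich}\\
H-F\le KP^3/3.\label{eq:cubic}
\end{gather}
We call the attack \textit{exact} if $F=H$. This holds in linear regression, where $R_1=R_{-1}$, and in logistic regression, where each $\ell_i$ is monotone.

We optimize over $\mathcal B=\{\beta:P(\beta)\le K\}$. Some restriction is needed, because with a bounded penalty and separable data the logistic objective has no maximizer. The restriction will be removed for $\mathscr L_\infty$ adversarial training and for linear regression. A \textit{Generalized FGSM estimator} is any element $\hat\beta$ of
\[
\mathcal G_n=\{\beta\in\mathcal B:F(\beta)\le\inf\nolimits_{\mathcal B}H\}.
\]
Since $F\le H$, this set contains every global maximizer of $Q_n$ on $\mathcal B$ and every global minimizer of $H$ on $\mathcal B$. For an exact attack it is precisely the set of global maximizers.

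\subsection{Asymptotic Theory}

Theorem \ref{th:rate} is a finite-sample bound for all concave penalties. Theorems \ref{th:limit} and \ref{th:oracle} refine it for penalties that level off.

The proofs borrow several devices from penalized regression. These are the treatment of global solutions for concave penalties \citep{zhangzhang}, restricted curvature under a side constraint \citep{loh}, the witness construction \citep{wainwright}, the decomposition into sparse blocks \citep{crt}, and tuning at the level $\sqrt{\log(ep/s)/n}$ \citep{bellec}. Rotation invariance is used as in \citet{wainwright} and \citet{zhao}.

We also use three standard facts \citep[Chapters 2--4]{vershynin}.
\begin{itemize}
\item Bernstein's inequality: an average of $n$ i.i.d.\ products of two variables with sub-Gaussian norms at most $C$ is within $C\sqrt{z/n}$ of its mean with probability at least $1-2e^{-z}$, for $0<z\le n$.
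\item The unit sphere of $\R^k$ has a $1/4$-net of size at most $9^k$. The maximum modulus of a linear or quadratic form on the sphere is at most twice that on the net.
\item If $U$ is uniform on that sphere, then $|a^TU|\le C\|a\|\sqrt{z/k}$ with probability at least $1-2e^{-z}$.
\end{itemize}
Throughout, $\delta>0$ is a fixed number that is sufficiently small in terms of $K$. The constants $c,C$ do not depend on it.

\begin{theorem}\label{th:rate}
(Convergence Rate)

Assume (C1)--(C3) and
\[
\lambda\ge\delta^{-1}\sqrt{\log(ep/s)/n},\qquad \sqrt s\lambda+\tau\le\delta.
\]
With probability at least $1-C\exp(-\delta^2ns\lambda^2)$, the set $\mathcal G_n$ is nonempty and
\begin{equation}\label{eq:rate}
\|\beta-\beta_0\|^2+\|X(\beta-\beta_0)\|_n^2+P(\beta-\beta_0)\le C(s\lambda^2+\tau^2)
\end{equation}
for every $\beta\in\mathcal B$ with $F(\beta)\le H(\beta_0)$. In particular, (\ref{eq:rate}) holds for every Generalized FGSM estimator.
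\end{theorem}

\begin{proof}
\textit{Step 1: the penalty.} Put
\[
r=\sqrt s\lambda,\qquad J(u)=\sum_{j\notin S}\lambda\min(|u_j|,\lambda),\qquad \mathcal U=\{u:J(u)\le K^2\}.
\]
By (C3), $p_\lambda$ is subadditive and $K^{-1}\lambda\min(|t|,\lambda)\le p_\lambda(t)\le K\lambda\max(|t|,\lambda)$. At most $J(u)/\lambda^2$ coordinates of $u$ outside $S$ exceed $\lambda$ in modulus. Hence
\begin{equation}\label{eq:pen}
\begin{aligned}
J(u)&\le KP(u_{S^c}),& P(u_S)&\le K(r^2+r\|u\|),\\
\lambda\|u_{S^c}\|_1&\le J(u)+\sqrt{J(u)}\,\|u\|,\quad&\lambda\|u_S\|_1&\le r\|u\|.
\end{aligned}
\end{equation}
In particular, $\beta-\beta'\in\mathcal U$ whenever $\beta\in\mathcal B$ and $\beta'\in\R^S$.

\textit{Step 2: a good event.} We show that, with the stated probability, $|A(\beta_0)-m|\le m/4$, $\|\epsilon\|_n\le C$, and for all $u\in\mathcal U$,
\begin{align}
|Z^Tu|&\le C\delta\{r\|u\|+\sqrt{J(u)}\,\|u\|+J(u)\},\label{eq:noise}\\
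\|Xu\|_n&\le C\{\|u\|+\sqrt\delta J(u)\},\label{eq:upper}\\
\frac1n\sum_ib''(\theta_i+\xi_i)(x_i^Tu)^2&\ge c\|u\|^2-C\delta J(u)\quad\text{whenever }\|\xi\|_n\le c_0.\label{eq:curv}
\end{align}
Here $c_0>0$ depends only on $K$. The first two claims follow from Bernstein's inequality.

Sorting the coordinates of any $u$ and cutting them into blocks of size $k$ writes $u$ as a sum of $k$-sparse vectors whose norms add up to at most $\|u\|+\|u\|_1/\sqrt k$. The nets for all supports of size $k$ contain at most $(9ep/k)^k$ points. Since $s\log(ep/s)\le n\delta^2r^2$, Bernstein's inequality gives $|Z^Tu|\le C\delta r$ for all $s$-sparse unit vectors. The decomposition with $k=s$ and (\ref{eq:pen}) give (\ref{eq:noise}).

Now take $k=\min(p,\lceil\delta^{-1}\lambda^{-2}\rceil)$. Then $k\ge s$ and $k\log(ep/k)\le2\delta n$. The block norms add up to at most $|u|_*=\|u\|+\sqrt\delta\lambda\|u\|_1$. With probability at least $1-2e^{-\delta n}$, all principal submatrices of $\hat M-M$ of size at most $2k$ have norm at most $C\sqrt\delta$. Therefore
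\begin{equation}\label{eq:Mhat}
|u^T(\hat M-M)u|\le C\sqrt\delta\,|u|_*^2\quad\text{for all }u.
\end{equation}

For a fixed unit vector $u$ and a set $I\subset\{1,\dots,n\}$, (C2) and Markov's inequality give $\Pr\{\sum_{i\in I}(x_i^Tu)^2>K^2(|I|+z)\}\le e^{-z}$. Take a union bound over all nonempty $I$ and over a family of at most $e^q$ unit vectors. With probability at least $1-e^{-z}/n$, all of them satisfy
\begin{equation}\label{eq:subset}
\sum_{i\in I}(x_i^Tu)^2\le C\{|I|\log(en/|I|)+q+z\}.
\end{equation}
Apply this to the nets of $k$-sparse vectors with $z=\delta n$, and use the block decomposition. For all $u$, all $\eta\in(0,1]$ and all $|I|\le\eta n$, we get
\[
\frac1n\sum_{i\in I}(x_i^Tu)^2\le C(\sqrt\eta+\delta)|u|_*^2.
\]
The case $\eta=1$ gives $\|Xu\|_n\le C|u|_*$. If $\|\xi\|_n\le\eta$, then at most $\eta n$ indices have $|\xi_i|>\sqrt\eta$. Use the boundedness of $b''$ on these indices and its Lipschitz property on the others. This gives
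\begin{equation}\label{eq:perturb}
\frac1n\sum_i|b''(\theta_i+\xi_i)-b''(\theta_i)|(x_i^Tu)^2\le C(\sqrt\eta+\delta)|u|_*^2.
\end{equation}
On $\mathcal U$, (\ref{eq:pen}) gives $|u|_*\le2\|u\|+\sqrt\delta J(u)$, which proves (\ref{eq:upper}). It also gives $|u|_*^2\le8\|u\|^2+2K^2\delta J(u)$. Thus (\ref{eq:curv}) follows from (C2), (\ref{eq:Mhat}) and (\ref{eq:perturb}), with $\eta=c_0$ small.

\textit{Step 3: localization.} Let $\beta=\beta_0+u$ be as in the theorem, so that $u\in\mathcal U$. Define the convex function $D(u)=L(\beta_0+u)-L(\beta_0)+Z^Tu$. By (\ref{eq:sandwich}),
\begin{equation}\label{eq:basic}
D(u)+P(\beta)A(\beta)\le Z^Tu+\tau A(\beta_0)+K\tau^2/2.
\end{equation}
The right side is at most $C\delta(1+\|u\|)$.

By (\ref{eq:upper}), there is $c_1>0$ such that $\|Xv\|_n\le c_0/2$ for all $v\in\mathcal U$ with $\|v\|\le c_1$. For such $v$, (\ref{eq:curv}) gives
\begin{equation}\label{eq:D}
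D(v)\ge c\|v\|^2-C\delta J(v).
\end{equation}
If $\|u\|>c_1$, then $v=c_1u/\|u\|$ lies in $\mathcal U$, and convexity gives $D(u)\ge(\|u\|/c_1)D(v)\ge c\|u\|$. This contradicts (\ref{eq:basic}) for small $\delta$. Hence $\|u\|\le c_1$, and then (\ref{eq:basic}) and (\ref{eq:D}) give $\|u\|^2\le C\delta$. Since $|A(\beta)-A(\beta_0)|\le K\|Xu\|_n\le C\sqrt\delta$, we have $m/2\le A(\beta)\le2m$.

\textit{Step 4: the rate.} Subadditivity gives $P(\beta)-\tau\ge P(u)-2P(u_S)$. Therefore
\[
P(\beta)A(\beta)-\tau A(\beta_0)\ge\tfrac m2P(u)-4mP(u_S)-K\tau\|Xu\|_n.
\]
Insert this in (\ref{eq:basic}), and use (\ref{eq:pen})--(\ref{eq:upper}), (\ref{eq:D}) and $\tau\le\delta$:
\[
c\|u\|^2+\tfrac m2P(u)\le C\delta\{\|u\|^2+J(u)\}+C(r+\tau)\|u\|+C(r^2+\tau^2).
\]
As $J(u)\le KP(u)$, the first term on the right can be absorbed on the left. Thus $\|u\|^2+P(u)\le C(r^2+\tau^2)$, and (\ref{eq:upper}) completes (\ref{eq:rate}).

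Finally, $P$ and $H$ are lower semicontinuous. The set $\{\beta\in\mathcal B:H(\beta)\le H(\beta_0)\}$ is therefore closed, and it is nonempty and bounded. So $H$ has a minimizer on $\mathcal B$, which belongs to $\mathcal G_n$.
\end{proof}

For SCAD, MCP and $\mathscr L_0$ we have $\tau\le Cs\lambda^2$ for every $\beta_0$. The smallest admissible $\lambda$ then gives squared error of order $s\log(ep/s)/n$ whenever this quantity is below a small constant. This is the minimax order, which cannot be improved already in linear regression \citep{raskutti,bellec}.

For the LASSO penalty, $H$ is the usual $\mathscr L_\infty$ adversarial loss. It is convex, and (\ref{eq:rate}) gives $P(\hat\beta)<K$, so the constraint can be dropped. Hence $\mathscr L_\infty$ adversarial training, in any GLM covered by the theorem, has squared estimation and prediction errors at most of order $(s+\|\beta_0\|_1^2)\log(ep/s)/n$. Since $\|\beta_0\|_1^2\le s\|\beta_0\|^2$, this sharpens the linear-model rate of \citet{xiehuoB} under our conditions. Their result allows fixed designs and does not require $\sqrt s\lambda+\tau$ to be small.

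In fixed dimension, the same argument needs neither light tails nor concavity.

\begin{proposition}\label{pp:fixed}
Let the law of $(x_1,y_1)$ be fixed. Suppose that $b''$ is bounded and continuous, $M$ is finite and positive definite, and $E\|x_1\|<\infty$. Let $P\ge0$ satisfy $\tau\to0$ and $P(\beta_0+u)\ge\tau-\alpha_n\|u\|$ on a fixed neighborhood of $u=0$, where $\alpha_n\ge0$. Then
\[
\sup\{\|\beta-\beta_0\|:Q_n(\beta)\ge Q_n(\beta_0)\}=O_p(n^{-1/2}+\alpha_n+\tau).
\]
\end{proposition}

\begin{proof}
As $\eta\downarrow0$, the weight $w_\eta(x)=\inf_{\|u\|\le\eta}b''(x^T\beta_0+x^Tu)$ increases to $b''(x^T\beta_0)$. So $E[w_\eta(x_1)x_1x_1^T]$ is positive definite for some $\eta>0$. By the Law of Large Numbers and convexity, there is $c'>0$ such that $D(u)\ge c'\|u\|\min(\|u\|,\eta)$ for all $u$, with probability tending to one.

Inequality (\ref{eq:basic}) uses only the boundedness of $b''$, and $\|Z\|=O_p(n^{-1/2})$. It first shows that the supremum is $o_p(1)$. Since $|A(\beta)-A(\beta_0)|\le O_p(1)\|u\|$, it then gives $c'\|u\|^2\le O_p(n^{-1/2}+\alpha_n+\tau)\|u\|+O(\tau^2)$, uniformly over the set.
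\end{proof}

This recovers the rate in Theorem 1 of \citet{zuo} for the $\mathscr L_\gamma$ and SCAD penalties studied there. It applies to global maximizers, and it drops both anti-concentration conditions and the bound on the slope at zero.

We return to growing dimension and introduce three further conditions.
\begin{enumerate}
\item[(C4)] $p_\lambda$ is constant on $[K\lambda,\infty)$, and
\[
\lambda\ge\delta^{-1}\sqrt{\log(ep)/n},\quad n\lambda^2\to\infty,\quad s\lambda^2\to0,\quad\min_{j\in S}|\beta_{0j}|\ge\lambda/\delta.
\]
\item[(C5)] Either $s\lambda\to0$, or $x_1\sim N(0,\Sigma)$ for some $\Sigma$.
\item[(C6)] $\Pr(|\epsilon_1|\le h_n)\to0$ whenever $h_n\to0$.
\end{enumerate}
Under (C3) and (C4), $\tau=sp_\lambda(K\lambda)\asymp s\lambda^2$. If also $\sqrt n\tau=O(1)$, then $s\lambda\to0$, so (C5) is automatic. For a fixed law, (C6) says that $\Pr(\epsilon_1=0)=0$.

Let $\bor$ be the minimizer of $L$ on $\R^S$, that is, the maximum likelihood estimator with known support.

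\begin{theorem}\label{th:limit}
(Weak Limit)

Assume (C1)--(C6). Then $\|\bor-\beta_0\|=O_p(\sqrt{s/n})$ and, uniformly over $\hat\beta\in\mathcal G_n$,
\begin{equation}\label{eq:expansion}
\|\hat\beta-\bor-\tau M_{SS}^{-1}V_S\|=o_p(\tau).
\end{equation}
If $\sqrt n\tau=O(1)$, then for every deterministic sequence of unit vectors $a\in\R^S$,
\[
\frac{\sqrt n\,a^T(\hat\beta-\beta_0-\tau M_{SS}^{-1}V_S)}{(\phi\,a^TM_{SS}^{-1}a)^{1/2}}\overset d\rightarrow N(0,1).
\]
\end{theorem}

\begin{proof}
We freeze the attack at size $\tau$, solve the resulting convex problem on $\R^S$, and show that its solution controls the global problem. Inequalities below hold with probability tending to one. The good event of Theorem \ref{th:rate} has such probability, and $r=\sqrt s\lambda\to0$.

Bernstein's inequality on a net of $\R^S$ gives $\|Z_S\|+\|\hat M_{SS}-M_{SS}\|=O_p(\sqrt{s/n})$. Apply (\ref{eq:subset}) to this net, with $q=s\log9$ and $z=0$. The argument for (\ref{eq:perturb}) then shows, for any $\eta_n\to0$, that
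\begin{equation}\label{eq:hess}
\sup_{\|\xi\|_n\le\eta_n}\Bigl\|\frac1n\sum_ib''(\theta_i+\xi_i)x_{iS}x_{iS}^T-M_{SS}\Bigr\|=o_p(1).
\end{equation}
The same bound shows that, for unit $u\in\R^S$, the $l$-th largest of the numbers $(x_i^Tu)^2$ is at most $C\{s/l+\log(en/l)\}$. Summing the squares gives
\begin{equation}\label{eq:fourth}
\frac1n\sum_i(x_i^Tu)^4\le C(1+s^2/n)\|u\|^4\quad\text{for all }u\in\R^S.
\end{equation}

\textit{Step 1: the frozen problem.} Let $t\in\{0,\tau\}$. The function $H_t$ is the maximum, over sign vectors $(\sigma_i)$, of $n^{-1}\sum_i\ell_i(x_i^T\beta+\sigma_it)$. By (\ref{eq:curv}), it is $c$-strongly convex on the ball $\{\beta\in\R^S:\|\beta-\beta_0\|\le c_1\}$. On this ball, (\ref{eq:sandwich}) and (\ref{eq:D}) give
\[
H_t(\beta_0+u)-H_t(\beta_0)\ge c\|u\|^2-(\|Z_S\|+Ct)\|u\|-Kt^2/2.
\]
By convexity, $H_t$ has a unique minimizer on each subspace of $\R^S$ that contains $\beta_0$. This minimizer is within $C(\|Z_S\|+t)\le Cr$ of $\beta_0$. Denote the minimizer on $\R^S$ by $\tilde\beta(t)$. Since $\tilde\beta(0)=\bor$, the first claim follows.

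The optimality condition provides a subgradient $g$ of $H_t$ at $\tilde\beta(t)$ with
\begin{equation}\label{eq:kkt}
g_S=0,\qquad g=\frac1n\sum_i\psi_ix_i,\qquad\psi_i=\sum_{\sigma=\pm1}w_{i\sigma}\ell_i'(x_i^T\tilde\beta(t)+\sigma t).
\end{equation}
For each $i$, the weights $w_{i\sigma}$ are nonnegative, sum to one, and are supported on the signs that maximize $\ell_i(x_i^T\tilde\beta(t)+\sigma t)$. We choose them using only $(X_S,y)$. Note that $\|\psi\|_n\le\|\epsilon\|_n+Cr\le C$.

\textit{Step 2: coordinatewise bounds.} We claim that
\begin{equation}\label{eq:witness}
\|g\|_\infty\le C\delta\lambda,\qquad\min_{j\in S}|\tilde\beta_j(t)|\ge\lambda/(2\delta).
\end{equation}
Write $u=\tilde\beta(t)-\beta_0$ and $z=n\delta^2\lambda^2$. Then $z\ge\log(ep)$ and $z\to\infty$. Hence $O(p^2)$ events of probability $O(e^{-3z})$ can be discarded.

Suppose first that $s\lambda\to0$, so that $s^2/n\to0$. Expand
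\[
\psi_i=-\epsilon_i+b''(\theta_i)x_i^Tu+\rho_i,\qquad|\rho_i|\le Kt+K(x_i^Tu)^2.
\]
By (\ref{eq:fourth}), $\|\rho\|_n\le C(t+\|u\|^2)\le Cs\lambda^2=o(\lambda)$. For any $a\in\R^p$,
\begin{equation}\label{eq:linearize}
a^Tg-a^TMu=-a^TZ+a^T(\hat M-M)u+\frac1n\sum_i\rho_ix_i^Ta.
\end{equation}
Let $\mathbf 1_j$ be the $j$-th coordinate vector. For $j\in S$ take $a_j=M_{SS}^{-1}\mathbf 1_j$, which makes the left side $-u_j$. For $j\notin S$ take $a_j=\mathbf 1_j-M_{SS}^{-1}M_{Sj}$, which makes it $g_j$. These vectors are deterministic and have norm at most $C$. By Bernstein's inequality, simultaneously for all $j$,
\[
|a_j^TZ|\le C\delta\lambda,\qquad\|(\hat M-M)a_j\|_\infty\le C\delta\lambda,\qquad\|Xa_j\|_n\le C.
\]
Also $\|u\|_1\le Cs\lambda\to0$. So the right side of (\ref{eq:linearize}) is at most $C\delta\lambda$ in modulus, and (\ref{eq:witness}) follows from (C4).

Suppose next that $x_1\sim N(0,\Sigma)$. By (C1) and (C2), the eigenvalues of $\Sigma$ lie in $[c,C]$. For $j\notin S$, let $\zeta_{ij}$ be the residual of the population regression of $x_{ij}$ on $x_{iS}$. These residuals are independent of $(X_S,y)$. Since $g_S=0$, we have $g_j=n^{-1}\sum_i\psi_i\zeta_{ij}$. Given $(X_S,y)$, this is centered Gaussian with variance at most $C\|\psi\|_n^2/n$. The first bound in (\ref{eq:witness}) follows.

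For the second bound, let $W\subset\R^S$ be the orthogonal complement of $\Sigma_{SS}^{1/2}\beta_0$. Parametrize $\R^S$ by $\beta=\alpha\beta_0+\Sigma_{SS}^{-1/2}\omega$, with $\alpha\in\R$ and $\omega\in W$. Then $x_i^T\beta=\alpha\theta_i+\nu_i^T\omega$, where $\nu_i$ is standard Gaussian in $W$ and independent of $(\theta_i,y_i)$. Let $(\tilde\alpha,\tilde\omega)$ correspond to $\tilde\beta(t)$. Since $\|u\|\le Cr$ and $\|\beta_0\|\ge r/\delta$, we have $|\tilde\alpha-1|\le C\delta$.

The minimizer of $H_t$ on the line $\omega=0$ depends only on the pairs $(\theta_i,y_i)$. It has a subgradient with zero $\alpha$-component and $\omega$-component $n^{-1}\sum_i\bar\psi_i\nu_i$. Here $\bar\psi$ depends only on those pairs, and $\|\bar\psi\|_n\le C$. This conditionally Gaussian vector has norm at most $C\sqrt{(s+z)/n}$. Strong convexity therefore gives $\|\tilde\omega\|\le C\sqrt{(s+z)/n}$.

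Applying an orthogonal map of $W$ to all the $\nu_i$ preserves the law of the data and applies the same map to $\tilde\omega$. So the direction of $\tilde\omega$, when it is nonzero, is uniform. It follows that
\[
\|\Sigma_{SS}^{-1/2}\tilde\omega\|_\infty\le C\sqrt{(s+z)/n}\,\min(1,\sqrt{z/s})\le C\sqrt{z/n}=C\delta\lambda.
\]
Thus $|\tilde\beta_j(t)|\ge(1-C\delta)|\beta_{0j}|-C\delta\lambda\ge\lambda/(2\delta)$ for $j\in S$.

\textit{Step 3: unfreezing the attack.} Take $t=\tau$ and write $\tilde\beta=\tilde\beta(\tau)$. By (\ref{eq:witness}) and (C4), $P(\tilde\beta)=\tau$. With the weights in (\ref{eq:kkt}), define the smooth convex function
\[
G(\beta,t)=\frac1n\sum_{i,\sigma}w_{i\sigma}\ell_i(x_i^T\beta+\sigma t).
\]
Then $G(\beta,t)\le H_t(\beta)$, $G(\tilde\beta,\tau)=H(\tilde\beta)$ and $\nabla_\beta G(\tilde\beta,\tau)=g$.

Let $\beta\in\mathcal G_n$ and $v=\beta-\tilde\beta\in\mathcal U$. By Theorem \ref{th:rate}, both $\|X(\beta-\beta_0)\|_n$ and $\|Xv\|_n$ are at most $Cr$. At a maximizing sign, convexity gives $\sigma\ell_i'(x_i^T\tilde\beta+\sigma\tau)\ge0$. Hence
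\[
\partial_tG(\tilde\beta,\tau)=\frac1n\sum_{i,\sigma}w_{i\sigma}|\ell_i'(x_i^T\tilde\beta+\sigma\tau)|=A(\beta_0)+O(r).
\]
The number $\chi=\partial_tG(\beta,\tau)$ differs from this by at most $K\|Xv\|_n$, so $m/2\le\chi\le2m$. Use convexity in $t$, and then Taylor's formula in $\beta$ with (\ref{eq:curv}):
\[
\begin{aligned}
H(\beta)&\ge G(\beta,P(\beta))\ge G(\beta,\tau)+\chi\{P(\beta)-\tau\}\\
&\ge H(\tilde\beta)+g^Tv+c\|v\|^2-C\delta J(v)+\chi\{P(\beta)-\tau\}.
\end{aligned}
\]
By (\ref{eq:pen}) and (\ref{eq:witness}), $|g^Tv|\le C\delta\{J(v)+\|v\|^2\}$. For $j\in S$, we can have $p_\lambda(\beta_j)<p_\lambda(\tilde\beta_j)$ only if $|\beta_j|<K\lambda$. In that case $|v_j|\ge\lambda/(4\delta)$, and the decrease is at most $K^2\lambda^2\le C\delta^2v_j^2$. Thus $P(\beta)-\tau\ge P(\beta_{S^c})-C\delta^2\|v\|^2$. Since $J(v)\le KP(\beta_{S^c})$, we conclude that
\begin{equation}\label{eq:growth}
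H(\beta)-H(\tilde\beta)\ge c\{\|\beta-\tilde\beta\|^2+P(\beta_{S^c})\}.
\end{equation}
On the other hand, $F(\beta)\le H(\tilde\beta)$, and $P(\beta)\le\tau+P(\beta-\beta_0)\le C\tau$. By (\ref{eq:cubic}),
\begin{equation}\label{eq:close}
\begin{gathered}
\sup_{\beta\in\mathcal G_n}\{\|\beta-\tilde\beta\|^2+P(\beta_{S^c})\}\le C\tau^3,\\
\mathcal G_n=\{\tilde\beta\}\quad\text{if the attack is exact}.
\end{gathered}
\end{equation}

\textit{Step 4: the bias.} Write $\psi_i=\ell_i'(x_i^T\tilde\beta)-\tau\kappa_i$, where $|\kappa_i|\le K$. Put
\[
\kappa_i^0=\sign(\epsilon_i)b''(\theta_i),\qquad h_i=K\{|x_i^T(\tilde\beta-\beta_0)|+\tau\}.
\]
Then $\|h\|_n\le Cr$. If $|\epsilon_i|>h_i$, then $\ell_i'$ has the sign of $-\epsilon_i$ on the whole interval $[x_i^T\tilde\beta-\tau,x_i^T\tilde\beta+\tau]$. The only maximizing sign is then $-\sign(\epsilon_i)$, and $|\kappa_i-\kappa_i^0|\le h_i$. By (C6), the fraction of the remaining indices is at most
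\[
n^{-1}\#\{i:|\epsilon_i|\le\sqrt r\}+\|h\|_n^2/r=o_p(1).
\]
Thus $\|\kappa-\kappa^0\|_n=o_p(1)$. By (\ref{eq:upper}) and a variance bound,
\[
\Bigl\|\frac1n\sum_i\kappa_ix_{iS}-V_S\Bigr\|\le C\|\kappa-\kappa^0\|_n+O_p(\sqrt{s/n})=o_p(1).
\]
The equation $g_S=0$ now reads $\nabla_SL(\tilde\beta)=\tau\{V_S+o_p(1)\}$. Since $\nabla_SL(\bor)=0$, the left side equals $\bar M(\tilde\beta-\bor)$, where $\bar M$ is the average Hessian along the segment. By (\ref{eq:hess}), $\|\bar M-M_{SS}\|=o_p(1)$. Also $\|V_S\|\le C$. This proves (\ref{eq:expansion}) for $\tilde\beta$, and (\ref{eq:close}) extends it to $\mathcal G_n$.

If $\sqrt n\tau=O(1)$, then $s\lambda\to0$. Apply (\ref{eq:linearize}) with $t=0$ to the vector $M_{SS}^{-1}a$. Now $\|\rho\|_n=O_p(s/n)$, so
\[
a^T(\bor-\beta_0)=a^TM_{SS}^{-1}Z_S+O_p(s/n),\qquad s/n=o(n^{-1/2}).
\]
The summands in the leading term are centered, have variance $\phi\,a^TM_{SS}^{-1}a\ge c$, and have bounded third moments. Lyapunov's Central Limit Theorem completes the proof.
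\end{proof}

We call a sequence of estimators \textit{oracle} if it has the following three properties.
\begin{enumerate}
\item[(O1)] $\Pr(\supp\hat\beta=S)\to1$.
\item[(O2)] $\|\hat\beta-\beta_0\|=O_p(\sqrt{s/n})$.
\item[(O3)] $\sqrt n\,a^T(\hat\beta-\bor)\overset p\rightarrow0$ for every deterministic sequence of unit vectors $a$.
\end{enumerate}
For fixed $p$, these imply the oracle property of \citet{fanli}. Property (O3) is the asymptotic notion discussed by \citet{zhangzhang}.

\begin{theorem}\label{th:oracle}
(Oracle Property)

Assume (C1)--(C6), and let $\hat\beta\in\mathcal G_n$. Suppose either that the attack is exact, or that $s\lambda\to0$ and $p_\lambda(0+)\ge\lambda^3$.
\begin{enumerate}
\item Property (O1) holds.
\item If $\sqrt n\,s\lambda^2\to0$, then $\hat\beta$ is oracle, and in fact $\sqrt n\|\hat\beta-\bor\|\overset p\rightarrow0$.
\item Suppose that $\liminf\|V_S\|>0$. Then $\hat\beta$ is oracle if and only if $\sqrt n\,s\lambda^2\to0$. It satisfies (O2) if and only if $s\lambda^2=O(\sqrt{s/n})$.
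\end{enumerate}
\end{theorem}

\begin{proof}
For an exact attack, part 1 follows from (\ref{eq:witness}) and (\ref{eq:close}). In the other case $\tau=o(\lambda)$, so (\ref{eq:close}) gives $P(\hat\beta_{S^c})<p_\lambda(0+)$ and $\|\hat\beta-\tilde\beta\|=o(\lambda)$. The first bound forces $\hat\beta_{S^c}=0$. The second, with (\ref{eq:witness}), shows that no coordinate in $S$ vanishes.

Part 2 follows from (\ref{eq:expansion}), because $\tau\asymp s\lambda^2$ and $\|M_{SS}^{-1}V_S\|\le C$.

For part 3, let $a$ be the unit vector along $M_{SS}^{-1}V_S$. Both $a^T(\hat\beta-\bor)$ and $\|\hat\beta-\bor\|$ equal $\tau\{\|M_{SS}^{-1}V_S\|+o_p(1)\}$, and $\|M_{SS}^{-1}V_S\|$ is bounded away from zero. Both equivalences follow, since $\|\bor-\beta_0\|=O_p(\sqrt{s/n})$.
\end{proof}

The second alternative makes the theorem available in every GLM satisfying (C1). It covers the $\mathscr L_0$ penalty, and SCAD or MCP with the small jump $\lambda^31\{t\ne0\}$ added.

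For fixed $p$, the oracle property holds when $n^{-1/2}\ll\lambda\ll n^{-1/4}$. If $V_S\ne0$, the upper end is sharp. At $\lambda\asymp n^{-1/4}$ the estimator is $\sqrt n$-consistent but biased, and for $n^{-1/4}\ll\lambda\ll1$ it is not $\sqrt n$-consistent.

\subsection{Comparison with Penalized Likelihood Estimation}\label{sec:compare}

Penalized likelihood minimizes $L+P$. Under (C1)--(C5), its global minimizer on $\mathcal B$ equals $\bor$ with probability tending to one. To see this, note that the minimizer satisfies (\ref{eq:basic}) with $A\equiv1$, and hence (\ref{eq:rate}). Then repeat Step 3 of the proof of Theorem \ref{th:limit} with $G(\beta,t)=L(\beta)+t$ and $\chi=1$, using (\ref{eq:witness}) at $t=0$. This gives (\ref{eq:growth}) for $L+P$, with $\bor$ in place of $\tilde\beta$. Results of this type are well known \citep{zhangzhang,fanxuezou,loh}.

The two methods thus select the same variables under the same conditions. They differ in what the level $\tau$ of the penalty does afterwards. In penalized likelihood it is an additive constant and has no effect. In Generalized FGSM it remains as an attack of size $\tau$ on every observation, and it moves the estimator by $\tau M_{SS}^{-1}V_S$. Flattening the penalty removes the shrinkage bias but does not remove this one. The effect is absent from the SCAD limit in \citet{zuo} because $\tau=O(1/n)$ there.

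\section{Examples}\label{sec:examples}

The attack is exact in both of the following models, so ordinary SCAD and MCP are covered. The question is how large $s$ may be before the oracle property is lost.

\subsection{Linear Regression}

Let $y_i=x_i^T\beta_0+\epsilon_i$, where $\epsilon_i\sim N(0,\phi)$ is independent of $x_i$. Then $V=0$, and the requirement $\sqrt n\tau\to0$ can be dropped.

\begin{theorem}\label{th:linear}
In linear regression, assume (C1)--(C5). With probability tending to one, $Q_n$ has a unique global maximizer on all of $\R^p$, and this estimator is oracle.

In particular, suppose that the covariates are centered Gaussian, (C1) and (C2) hold, $s\log(ep)=o(n)$, and $\min_{j\in S}|\beta_{0j}|\gg\sqrt{\log(ep)/n}$. Then SCAD with a suitable $\lambda$ gives an oracle estimator.
\end{theorem}

\begin{proof}
Up to an additive constant, $H(\beta)=(2n)^{-1}\sum_i\{|e_i|+P(\beta)\}^2$, as in \citet{ribeiro}. So $H(\beta)\le H(\beta_0)$ implies $P(\beta)\le\|\epsilon\|_n+\tau$. This is less than $K$ with probability tending to one, because $\sqrt\phi\le\sqrt K<K$. The constraint is therefore redundant. Condition (C6) holds, so (\ref{eq:close}) shows that the unique maximizer is $\tilde\beta$, and (O1) follows.

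Put $d=\tilde\beta-\bor$. Since $H_\tau=L+\tau A+\tau^2/2$,
\[
\tfrac12\|Xd\|_n^2=L(\tilde\beta)-L(\bor)\le\tau\{A(\bor)-A(\tilde\beta)\}.
\]
Let $\gamma=n^{-1}\sum_i\sign(\epsilon_i)x_{iS}$, so that $\|\gamma\|=O_p(\sqrt{s/n})$. By convexity,
\[
B(\beta)=A(\beta)-A(\beta_0)+\gamma^T(\beta-\beta_0)\ge0\quad\text{on }\R^S.
\]
Hence $c\|d\|^2\le\tau\{B(\bor)+\|\gamma\|\|d\|\}$.

Condition on an $X$ for which $X_S$ has full rank, and let $\Pi$ be the projection onto the columns of $X_S$. The residuals of $\bor$ are $N(0,\phi(1-\Pi_{ii}))$, so $E\{A(\bor)\mid X\}\le m$. Moreover,
\[
E\{\gamma^T(\bor-\beta_0)\mid X\}=n^{-1}E\{\sign(\epsilon)^T\Pi\epsilon\mid X\}=ms/n.
\]
Markov's inequality gives $B(\bor)=O_p(s/n)$. Therefore $\|d\|=O_p(\sqrt{\tau s/n})$, which proves (O2).

If $s\lambda\to0$, then $\tau s\to0$ and (O3) follows. If the covariates are Gaussian, then $\Sigma_{SS}^{1/2}d$ is an orthogonally equivariant function of the pairs $(\Sigma_{SS}^{-1/2}x_{iS},\epsilon_i)$, so its direction is uniform. Thus $a^Td=O_p(\|d\|/\sqrt s)=O_p(\sqrt{\tau/n})$, and (O3) follows again.

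For the last statement, let $\lambda/\sqrt{\log(ep)/n}$ tend to infinity slowly enough that (C4) holds.
\end{proof}

\subsection{Logistic Regression}

Let $b(\theta)=\log(1+e^\theta)$ and $\phi=1$. \citet{zuo} interpreted sign neutrality in this model as a balance condition on the covariates. It turns out that no nondegenerate covariate distribution satisfies it.

\begin{proposition}\label{pp:neutral}
If $\beta_0\ne0$ and $Ex_1x_1^T$ is finite and positive definite, then $\beta_0^TV>0$.

Suppose further that $x_1$ is uniformly sub-Gaussian, and that $\|\beta_0\|$ and the eigenvalues of $Ex_1x_1^T$ are bounded away from zero and infinity. Then (C1), (C2) and (C6) hold for some $K$, and $\liminf\|V_S\|>0$.
\end{proposition}

\begin{proof}
Since $\sign(\epsilon_1)=2y_1-1$ has conditional mean $\tanh(\theta_1/2)$,
\[
\beta_0^TV=E[b''(\theta_1)\,\theta_1\tanh(\theta_1/2)].
\]
The integrand is positive unless $\theta_1=0$, which proves the first claim.

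Under the further assumptions, $E\theta_1^2$ is bounded below and $E\theta_1^4$ is bounded above. By the Paley--Zygmund and Markov inequalities, $|\theta_1|$ lies in a fixed compact subinterval of $(0,\infty)$ with probability bounded away from zero. So $\|V_S\|\ge\beta_0^TV/\|\beta_0\|$ is bounded away from zero.

By Cauchy--Schwarz, there is a fixed $R$ such that $E[(x_1^Tu)^21\{|\theta_1|>R\}]\le E(x_1^Tu)^2/2$ for all $u$. Then $M\succeq b''(R)Ex_1x_1^T/2$, which gives (C2). Condition (C1) is immediate, and (C6) follows from $|\epsilon_1|\ge(1+e^{|\theta_1|})^{-1}$.
\end{proof}

By Theorem \ref{th:oracle}, penalties satisfying (C3)--(C5) can be oracle in these models only if $s\log p=o(\sqrt n)$. One might hope to do better with a smaller $\lambda$, or with a penalty whose shrinkage cancels the bias. The next theorem shows that neither works in general. Its second part does not assume that the penalty is concave, continuous or bounded.

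\begin{theorem}\label{th:logit}
(Sharp Threshold)
\begin{enumerate}
\item Under all the assumptions of Proposition \ref{pp:neutral}, suppose that $s\log(ep)=o(\sqrt n)$ and $\min_{j\in S}|\beta_{0j}|\gg\sqrt{\log(ep)/n}$. Then Generalized FGSM with SCAD and a suitable $\lambda$ is oracle.
\item Let $s$ be even, $p\ge2s$, $p\to\infty$ and $s\log p=o(n)$. Let $x_1$ be centered Gaussian with unit variances. Let coordinates $2j-1$ and $2j$ have correlation $-3/4$ for $j\le s/2$, and let all other correlations be zero. Let
\[
\beta_0=s^{-1/2}(\underbrace{1,2,\dots,1,2}_{s},0,\dots,0)^T.
\]
Let $P(\beta)=\sum_jp_n(\beta_j)$, where $p_n$ is any deterministic even function that is nondecreasing on $[0,\infty)$ and has $p_n(0)=0$. If some sequence of global maximizers of $Q_n$, on $\mathcal B$ or on $\R^p$, is oracle, then $s\log p=o(\sqrt n)$.
\end{enumerate}
Thus, in the model of part 2, some monotone penalty makes Generalized FGSM oracle if and only if $s\log p=o(\sqrt n)$.
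\end{theorem}

\begin{proof}
For part 1, let $\lambda/\sqrt{\log(ep)/n}$ tend to infinity so slowly that $\sqrt n\,s\lambda^2\to0$ and $\lambda=o(\min_{j\in S}|\beta_{0j}|)$. Then (C1)--(C6) hold and Theorem \ref{th:oracle} applies. The model of part 2 satisfies the assumptions of Proposition \ref{pp:neutral} and the signal condition, so the final statement follows from the two parts.

We prove part 2. In this model SCAD with $\lambda=\delta^{-1}\sqrt{\log(ep)/n}$ satisfies (C1)--(C6). So the following facts, which do not involve the penalty, are available from the proof of Theorem \ref{th:limit}:
\[
\|\bor-\beta_0\|+\|\hat M_{SS}-M_{SS}\|=O_p(\sqrt{s/n}),\qquad\|X_S\|=O_p(\sqrt n).
\]
Let $\hat\beta$ be an oracle sequence of maximizers, and put $\hat t=P(\hat\beta)$. We work on the event $\supp\hat\beta=S$. Since $L\ge0$, (\ref{eq:sandwich}) gives $\hat tA(\hat\beta)\le H(0)=\log2$. Also $A(\hat\beta)=m+o_p(1)$. So $\hat t\le t_0$ with probability tending to one, for a constant $t_0$.

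With $\varsigma_i=2y_i-1$, we have $H_t(\beta)=n^{-1}\sum_i\ell_i(x_i^T\beta-\varsigma_it)$. This function is smooth, and it is nondecreasing and $1$-Lipschitz in $t$. Its gradient in $\beta$ is $\nabla L(\beta)-t\hat V(\beta,t)$, where
\[
\hat V(\beta,t)=\frac1n\sum_i\varsigma_ix_i\int_0^1b''(x_i^T\beta-\varsigma_ith)\,dh.
\]

\textit{Step 1: efficiency forces a small attack.} Let $T$ be the set of odd indices in $S$, and let $a=-\sqrt{2/s}\sum_{j\in T}\mathbf 1_j$. Direct calculation gives $\theta_1\sim N(0,1)$ and $E(a^Tx_1\mid\theta_1,y_1)=\sqrt2\,\theta_1/4$. Therefore $E\,a^T\hat V(\beta_0,t)$ equals
\[
\frac{\sqrt2}4\int_0^1E\bigl[\theta_1\{b'(\theta_1)b''(\theta_1-th)-(1-b'(\theta_1))b''(\theta_1+th)\}\bigr]\,dh.
\]
For $\theta>0$ we have $b'(\theta)>1-b'(\theta)$. We also have $b''(\theta-th)\ge b''(\theta+th)$, because $b''$ is even and decreasing on $[0,\infty)$. The integrand is even in $\theta_1$, so it is positive almost surely. The displayed quantity is continuous in $t$ and does not depend on $n$, so it is bounded away from zero on $[0,t_0]$. The $i$-th summand of $a^T\hat V(\beta_0,t)$ is Lipschitz in $t$ with constant $|a^Tx_i|$, so the Law of Large Numbers holds uniformly on $[0,t_0]$. Thus
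\begin{equation}\label{eq:positive}
a^T\hat V(\beta_0,\hat t)\ge c+o_p(1).
\end{equation}

Obtain $\hat a$ from $a$ by setting to zero the coordinates $j\in T$ with $\hat\beta_j<1/(2\sqrt s)$. By (O2), there are at most $4s\|\hat\beta-\beta_0\|^2=O_p(s^2/n)=o_p(s)$ of them. Hence $\|\hat a-a\|=O_p(\sqrt{s/n})$ and, with probability tending to one,
\begin{equation}\label{eq:level}
\hat t\ge\frac s4\,p_n\Bigl(\frac1{2\sqrt s}\Bigr).
\end{equation}
A small move from $\hat\beta$ along $\hat a$ shrinks positive coordinates, so it cannot increase $P$. For small $h>0$, optimality therefore gives
\[
H_{\hat t}(\hat\beta+h\hat a)\ge H(\hat\beta+h\hat a)\ge H(\hat\beta)=H_{\hat t}(\hat\beta).
\]
Differentiating at $h=0$ yields
\begin{equation}\label{eq:firstorder}
\hat t\,\hat a^T\hat V(\hat\beta,\hat t)\le\hat a^T\nabla L(\hat\beta).
\end{equation}
On the left, $\hat a^T\hat V(\hat\beta,\hat t)=a^T\hat V(\beta_0,\hat t)+O_p(\sqrt{s/n})$.

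On the right, put $d=\hat\beta-\bor$, so that $\|d\|=O_p(\sqrt{s/n})$. Then $\nabla_SL(\hat\beta)=\bar Md$, where $\bar M$ is the average Hessian along the segment. Both $(\hat a-a)^T\bar Md$ and $a^T(\hat M_{SS}-M_{SS})d$ are $O_p(s/n)$. Since $b''$ is Lipschitz,
\[
|a^T(\bar M-\hat M_{SS})d|\le C\max_i|a^Tx_i|\,\{\|X(\bor-\beta_0)\|_n+\|Xd\|_n\}\|Xd\|_n,
\]
which is $O_p(s\sqrt{\log n}/n)$. Finally, $a^TM_{SS}d=o_p(n^{-1/2})$ by (O3).

If $s\le n^{1/4}$, then $s\sqrt{\log n}/n=o(n^{-1/2})$. Otherwise $\log p\ge(\log n)/4$, and the same quantity is $o(s\log p/n)$. So (\ref{eq:positive}) and (\ref{eq:firstorder}) give
\begin{equation}\label{eq:small}
\hat t=o_p(n^{-1/2}+s\log p/n).
\end{equation}
In particular, $\hat t=o_p(1)$, and $p_n(1/(2\sqrt s))\to0$ by (\ref{eq:level}).

\textit{Step 2: selection forces a large attack.} Choose $\eta_n\to0$ so that, with probability tending to one, $\hat\beta$ satisfies
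\begin{equation}\label{eq:near}
\|X(\beta-\beta_0)\|_n+P(\beta)\le\eta_n.
\end{equation}
Condition on $(X_S,y)$. Among the minimizers of $H$ over the feasible points of $\R^S$, fix one that satisfies (\ref{eq:near}), if there is one, and call it $\check\beta$. This choice does not involve $X_{S^c}$. With probability tending to one $\hat\beta$ is a candidate, and then $\check\beta$ exists and is also a global minimizer.

Let $\check t=P(\check\beta)$ and $\psi_i=\ell_i'(x_i^T\check\beta-\varsigma_i\check t)$. Then $\|\psi\|_n\ge\|\epsilon\|_n-\eta_n\ge c$ with probability tending to one. For $j\notin S$, the derivatives
\[
g_j=\partial_jH_{\check t}(\check\beta)=\frac1n\sum_i\psi_ix_{ij}
\]
are conditionally independent $N(0,\|\psi\|_n^2/n)$. There are at least $p/2\to\infty$ of them. Put $h=c\sqrt{\log p/n}$, with $c$ small. With probability tending to one, some $j\notin S$ has $|g_j|\ge2h$. Since $\log p=o(n)$, we may also assume that $\|X\mathbf 1_j\|_n^2\le2$ for all $j$.

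Change that coordinate of $\check\beta$ from $0$ to $-h\sign(g_j)$. For large $n$ we have $h\le1/(2\sqrt s)$, so $p_n(h)\to0$ and the new point is feasible. Using $b''\le1/4$, the change in $H$ is at most
\[
-2h^2+h^2/4+p_n(h).
\]
Optimality forces the deterministic inequality $p_n(h)\ge h^2$ for all large $n$. By monotonicity and (\ref{eq:level}), $\hat t\ge cs\log p/n$ with probability tending to one.

Together with (\ref{eq:small}), this gives $s\log p/n=o(n^{-1/2}+s\log p/n)$. Hence $s\log p=o(\sqrt n)$.
\end{proof}

In the model of part 2, Generalized FGSM with SCAD still recovers the support throughout $s\log p=o(n)$, by Theorem \ref{th:oracle}. Penalized likelihood equals $\bor$ throughout the same range, by Section \ref{sec:compare}. The loss of the oracle property at $s\log p\asymp\sqrt n$ is therefore caused by the attack.

\section{Conclusions and Discussion}\label{sec:disc}

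With a SCAD-type penalty, the global solutions of Generalized FGSM attain the minimax rate in high-dimensional GLMs. When the signal is strong enough, they differ from the oracle estimator by $\tau M_{SS}^{-1}V_S$ to first order. Linear regression is sign neutral, and with Gaussian covariates it keeps the oracle property for $s\log p=o(n)$. Logistic regression is not, and its sharp range is $s\log p=o(\sqrt n)$.

The results have four limits. They concern global solutions of a generally nonconvex problem, and we give no algorithm for finding them. Beyond $s\lambda\to0$, Theorems \ref{th:limit}--\ref{th:linear} require Gaussian covariates. When the attack is not exact, our proof of exact selection needs a small jump in the penalty at zero. Without it we obtain the bound $P(\hat\beta_{S^c})\le C\tau^3$. Finally, the impossibility result concerns deterministic penalties in one explicit family of designs. Data-dependent penalties and deeper networks remain open.

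\end{document}
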